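# Large deviations of the partial transpose for generalized random Bures mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of the partial transpose of a random density matrix on $\mathbb C^d\otimes\mathbb C^d$, as $N=d^2\to\infty$. The state is drawn from the Bures measure, the Hilbert–Schmidt measure, or any generalized Bures measure with parameter $0\le n<2$. We find three regimes. At speed $N^{3/2}$ we prove a full large deviation principle for the spectrum, with a variational rate function, and deduce the upper tail of the negativity. When spectra are compared in Wasserstein distances of high enough order, infinitely many further speeds appear: $N^{5/3},N^{8/5},N^{11/7},\dots$ Finally, lowering the negativity by a fixed amount has probability $e^{-\Theta(N^2)}$. This answers a question of Ye on the Bures volume of states with positive partial transpose. In contrast, making all but a small fixed fraction of the eigenvalues positive has probability $\exp(-N^{3/2+o(1)})$. Outside the speed $N^{3/2}$, we determine the speeds but not the leading constants.

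## 1 Introduction

### 1.1 Why the partial transpose?

Let $\sigma$ be a density matrix on $\mathbb C^d\otimes\mathbb C^d$, and let $N=d^2$. The purity $\mathrm{Tr}\,\sigma^2$ measures entanglement with the environment. The standard computable probe of entanglement between the two factors is the partial transpose, defined by $(a\otimes b)^\Gamma=a\otimes b^T$. A separable state has positive partial transpose (PPT) [17]. The failure of positivity is measured by the negativity [18],

$$\mathcal N(\sigma)=\mathrm{Tr}\,(\sigma^\Gamma)_-,\qquad x_-=\max(-x,0).$$

We take $\sigma$ unitarily invariant, with eigenvalue density proportional to

$$\boxed{\ \delta\Big(\sum_i\lambda_i-1\Big)\,\frac{\prod_{i<j}(\lambda_i-\lambda_j)^2}{\prod_{i,j}(\lambda_i+\lambda_j)^{n/2}},\qquad 0\le n<2.\ }\tag{1}$$

These are the generalized Bures states of Borot and Nadal [10]. The Bures measure is $n=1$ and the Hilbert–Schmidt measure is $n=0$.

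### 1.2 Statistical properties of random mixed states: earlier work

The large deviations of the purity were computed in [15] for $n=0$ and in [10] for $0<n<2$. Those computations use the explicit eigenvalue density (1). No such density is available for $\sigma^\Gamma$.

Aubrun [2] proved that the partial transpose of a Wishart matrix has a shifted semicircular spectrum. Bhosale, Tomsovic and Lakshminarayan [7] used this law to compute typical negativities. Exponential bounds at speed $N$ for the PPT event and for the extreme eigenvalues are given in [2, 12]. Bhosale [6] studied the typical negativity when an extreme eigenvalue of $\sigma$ is atypical.

The probability of PPT is at least $e^{-CN^2}$, by Aubrun and Szarek [3] for $n=0$ and by Ye [19] for $n=1$. Ye asked whether the Bures probability is also at most $e^{-cN^2}$ [19, after Corollary 3].

### 1.3 Relation with the detachment of eigenvalues

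In regime III of [10, 15], one eigenvalue of $N\sigma$ leaves the Coulomb gas and grows to size $t\sqrt N$, at a cost of order $N^{3/2}$. This does not change the limiting spectrum of $N\sigma$.

Suppose, however, that its eigenvector is maximally entangled, which has a much smaller cost. It then contributes $t|\Omega\rangle\langle\Omega|$, where $\Omega=\sum_i|ii\rangle$, and

$$|\Omega\rangle\langle\Omega|^\Gamma=F,\qquad F(x\otimes y)=y\otimes x.$$

The flip $F$ has $N$ eigenvalues $\pm1$. One detached eigenvalue therefore deforms the whole spectrum of $N\sigma^\Gamma$.

We prove that every deviation of cost $o(N^2)$ comes from detached eigenvalues. Reducing a deviation to a free convolution with a small exceptional part goes back to Bordenave and Caputo [9], for Wigner matrices without Gaussian tails. Here the exceptional part must be a positive matrix, and this constraint produces the sequence of speeds.

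### 1.4 Outline

Section 2 states the results. Section 3 separates the detached eigenvalues from the gas. Sections 4, 5 and 6 treat the three regimes in order of increasing cost. Two computations are placed in the appendices.## 2 Statistical properties of the partial transpose

### 2.1 Typical spectrum and negativity

Write $\mathrm{tr}$ for the normalized trace, $\|T\|_p=(\mathrm{tr}|T|^p)^{1/p}$, and $\|T\|$ for the operator norm. The map $\Gamma$ preserves $\mathrm{tr}$ and $\|\cdot\|_2$. Let $L(T)$ be the empirical eigenvalue measure of $T$. Our object of study is

$$L_N=L(N\sigma^\Gamma),\qquad \mathcal N(\sigma)=\int x_-\,dL_N .$$

We write $m_j(\nu)$ for the $j$-th moment of $\nu$, and $W_p$ for the Wasserstein distance of order $p$. Constants $c,C>0$ do not depend on $d$, and estimates are meant for large $d$.

Put $\beta=1-n/2$ and $n=-2\cos\pi\mu$, with $\mu\in[\frac12,1)$. The typical value of $N\,\mathrm{Tr}\,\sigma^2$ is [10]

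$$\bar s=\frac23\,\frac{2+n}{2-n}\,\frac{1-\mu^2}{\mu^2},\qquad\text{and we set } v=\bar s-1 .$$

Since $\sin\pi\mu<\pi\mu(1-\mu^2)$, logarithmic differentiation shows that $v$ increases with $n$. It equals $1$ at $n=0$ and $3/2$ at $n=1$.

Let $\mathsf s$ be the semicircle law of mean $1$ and variance $v$. We shall see that it is the limit of $L_N$. With $\cos\phi=1/(2\sqrt v)$, the typical negativity is

$$\bar x=\int x_-\,d\mathsf s=\frac{4\sqrt v}{3\pi}\sin^3\phi-\frac{\phi-\sin\phi\cos\phi}{\pi}.$$

For Bures states, $\bar x\simeq0.148$.

We use the free convolution $\mathsf s\boxplus\nu$, for probability measures $\nu$ on $\mathbb R$. Let $G_\nu(z)=\int(z-x)^{-1}d\nu$. For $\mathrm{Im}\,z>0$, the number $g=G_{\mathsf s\boxplus\nu}(z)$ is the unique solution with $\mathrm{Im}\,g<0$ of [16, 8]

$$g=G_\nu(z-1-vg).\tag{2}$$

The map $\nu\mapsto\mathsf s\boxplus\nu$ is weakly continuous, and it is injective by (2). Since $\mathsf s$ has bounded support, a family of measures is tight whenever its image is. The map is therefore a homeomorphism onto a closed set.

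### 2.2 Our results

All statements hold for each fixed $n\in[0,2)$.

#### 2.2.1 Regime III: speed $N^{3/2}$

For a matrix $B\ge0$ on $\mathbb C^r\otimes\mathbb C^r$, put $\nu_B=\frac12\big(L(B^\Gamma)+L(-B^\Gamma)\big)$. Define

$$J(\nu)=\inf\Big\{\liminf_{i\to\infty}\frac{\mathrm{Tr}\,B_i}{r_i}\ :\ \nu_{B_i}\to\nu\text{ weakly}\Big\},$$

where the sizes $r_i$ are arbitrary. If $\nu$ is not symmetric, then $J(\nu)=\infty$. For a random variable $\xi\ge0$, let $\nu[\xi]$ be the law of $\pm\xi\xi'$, with an independent copy $\xi'$ and an independent fair sign.

**Theorem 1.** *The measures $L_N$ satisfy a large deviation principle at speed $N^{3/2}$, for the weak topology and for $W_1$. The rate function is good and equals*

$$\boxed{\ I(\rho)=\begin{cases}\beta\,J(\nu)&\text{if }\rho=\mathsf s\boxplus\nu,\\ +\infty&\text{if $\rho$ is not of this form.}\end{cases}}$$

*Moreover $J(\nu[\xi])=\mathbb E\,\xi^2$, and every symmetric $\nu$ satisfies*

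$$\sqrt{m_2(\nu)}\ \le\ J(\nu)\ \le\ \int_0^\infty\sqrt{\nu(|h|>x)}\,dx .\tag{3}$$

For the negativity, a single detached eigenvalue is optimal, and only the Schmidt coefficients of its eigenvector remain to be chosen. Put

$$\mathfrak n(\nu)=\int x_-\,d(\mathsf s\boxplus\nu),\qquad M(t)=\sup_{\mathbb E\xi^2\le t}\mathfrak n(\nu[\xi]).$$

**Theorem 2.** *The function $M$ is an increasing convex bijection from $[0,\infty)$ to $[\bar x,\infty)$. For $x>\bar x$,*

$$\boxed{\ \lim_{d\to\infty}N^{-3/2}\ln\mathbb P(\mathcal N\ge x)=-\Phi(x),\qquad \Phi(x)=\beta M^{-1}(x).\ }$$

*As $x\to\infty$, $\Phi(x)=\beta(2x+1)+O(1/x)$. As $x\downarrow\bar x$, $\Phi(x)\sim\beta\sqrt{(x-\bar x)/\chi}$, where $\chi$ is given in (11). For $n\ge1$,*

$$\chi=\frac{2\sin^3\phi}{3\pi\sqrt v},$$

*and for $n<1$ the constant $\chi$ is strictly larger than this expression.*

For Bures states, $\chi=5\sqrt5/(27\pi)$. The Bures measure is exactly the borderline case: to leading order near $\bar x$, a maximally entangled eigenvector is optimal if and only if $n\ge1$.

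#### 2.2.2 Regime II: intermediate speeds

For odd $j\ge3$, let $\nu_j$ be the law of the sum of $j$ fair signs conditioned to have product $1$. For example, $\nu_3=\frac14\delta_3+\frac34\delta_{-1}$. The odd moments of $\nu_j$ vanish below order $j$, and $m_j(\nu_j)=j!$.

**Theorem 3.** *Let $j\ge3$ be odd, and let $j\le p<\infty$.*

*(a) If $\nu$ has compact support and $m_j(\nu)\ne0$, then for all sufficiently small $\epsilon>0$,*

$$\mathbb P\big(W_p(L_N,\mathsf s\boxplus\nu)<\epsilon\big)\le\exp\big(-cN^{\frac32+\frac1{2j}}\big).$$

*(b) This speed is attained. For all sufficiently small $\epsilon>0$,*

$$\boxed{\ cN^{\frac32+\frac1{2j}}\ \le\ -\ln\mathbb P\big(W_p(L_N,\mathsf s\boxplus\nu_j)<\epsilon\big)\ \le\ CN^{\frac32+\frac1{2j}}.\ }$$

The weak topology ignores a small fraction of very large eigenvalues. In that topology, all these exponents collapse to $3/2$.

**Theorem 4.** *For every probability measure $\nu$ on $\mathbb R$ and every weak neighbourhood $\mathcal O$ of $\mathsf s\boxplus\nu$,*

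$$\mathbb P(L_N\in\mathcal O)\ge\exp\big(-N^{3/2+o(1)}\big).$$

#### 2.2.3 Regime I: speed $N^2$

**Theorem 5.** *(a) If $\rho$ is not of the form $\mathsf s\boxplus\nu$, it has a weak neighbourhood $\mathcal O$ with $\mathbb P(L_N\in\mathcal O)\le e^{-cN^2}$.*

*(b) For each $0\le x<\bar x$,*

$$\boxed{\ e^{-CN^2}\le\mathbb P(\sigma\text{ is PPT})\le\mathbb P(\mathcal N\le x)\le e^{-cN^2}.\ }$$

*(c) For each $0<\epsilon<\mathsf s((-\infty,0))$,*

$$\mathbb P(\sigma^\Gamma\text{ has at most }\epsilon N\text{ negative eigenvalues})=\exp\big(-N^{3/2+o(1)}\big).$$

At $n=1$, part (b) answers Ye's question. Part (c) shows that this bound cannot be obtained from the weak limit of the spectrum alone.

## 3 Coulomb gas method

### 3.1 Coulomb gas

Let $X=U\,\mathrm{diag}(x_1,\dots,x_N)\,U^*$, where $U$ is Haar distributed. Independently, let the $x_i>0$ have density $w_n/Z_n$, with

$$w_n(x)=\prod_i(2x_i)^{-n/2}e^{-\beta Nx_i}\prod_{i<j}h(x_i,x_j),\qquad h(x,y)=\frac{(x-y)^2}{(x+y)^n}.$$

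By homogeneity, $\sigma=X/\mathrm{Tr}\,X$ has law (1), and $\beta N\,\mathrm{Tr}\,X$ is a Gamma variable of shape $\beta N^2$. For a large constant $K$, split $X$ into a bulk part and a detached part:

$$X=H+A,\qquad H=\min(X,K),\qquad A=(X-K)_+ .$$

Let $\mathcal G_\delta$ be the event that

$$|\mathrm{tr}X-1|\le\delta,\quad|\mathrm{tr}H-1|\le\delta,\quad|\mathrm{tr}(H-\mathrm{tr}H)^2-v|\le\delta,\quad\mathrm{rank}\,A\le\delta N.$$

**Lemma 1.** *Let $0<\beta'<\beta$, and let $K$ be large enough in terms of $\beta'$.*

*(a) For every $\delta>0$, $\mathbb P(\mathcal G_\delta^c)\le e^{-cN^2}$. Also $\ln Z_n=O(N^2)$.*

*(b) $\mathbb E\,e^{\beta'N\,\mathrm{Tr}A}\le2$, and $\mathbb P(A=0)\ge\frac12$.*

*Proof.* (a) We follow the method of [5]. Define

$$k(x,y)=-\ln|x-y|+\tfrac n2\ln(x+y)+\tfrac\beta2(x+y),\qquad\mathcal E(\rho)=\iint k\,d\rho\,d\rho,$$

with $k=\infty$ on the diagonal and at infinity. We have $k\ge\beta\big(\frac{x+y}2-\ln|x-y|\big)$. Hence each truncation $\min(k,R)$ is continuous on $[0,\infty]^2$.

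We use the equilibrium density computed in [10, Section 4, at $s=\bar s$]:

$$\rho^*(x)\propto\sinh\big(\mu\,\mathrm{arccosh}(\bar b/x)\big)\ \text{ on }(0,\bar b],\qquad\bar b=\frac2\mu\sqrt{\frac{2+n}{2-n}}.$$

It has mean $1$ and variance $v$, and the potential $\int k(x,y)\,d\rho^*(y)$ is constant on its support. For $n=0$ it is the Marchenko–Pastur law.

For $x\ge\bar b$, this potential is convex in $\ln x$, and its derivative vanishes at $\bar b$. It is therefore everywhere at least its value on the support. So the linear term in the expansion of $\mathcal E$ around $\rho^*$ is nonnegative. The quadratic term is at least $\beta$ times the logarithmic energy of $\rho-\rho^*$, by the Cauchy–Schwarz inequality for this signed measure and its mirror image. Thus $\rho^*$ is the unique minimizer.

Now

$$w_n=e^{-\sum_{i\ne j}k(x_i,x_j)}\prod_i(2x_i)^{-n/2}e^{-\beta x_i}.$$

Jensen's inequality with respect to $(\rho^*)^{\otimes N}$ gives $\ln Z_n\ge-N^2\mathcal E(\rho^*)-CN$. For a closed set $\mathcal F$ of probability measures on $[0,\infty]$,

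$$\int_{L(X)\in\mathcal F}w_n\le C^Ne^{RN}\exp\Big(-N^2\inf_{\rho\in\mathcal F}\iint\min(k,R)\,d\rho\,d\rho\Big).$$

By compactness, the infimum increases to $\inf_{\mathcal F}\mathcal E$ as $R\to\infty$. So $\ln Z_n=O(N^2)$, and $L(X)$ leaves any fixed neighbourhood of $\rho^*$ with probability at most $e^{-cN^2}$. Together with the Gamma law of the trace, this proves (a) for $K>\bar b$.

(b) Uniformly in $y>0$,

$$h(x,y)\le(1+x)^2(1+y)^{2-n},\qquad\int_1^2\ln h(x,y)\,dx\ge(2-n)\ln(1+y)-C.$$

Consider the conditional density of one charge given all the others. Bound its normalization from below by Jensen's inequality on $[1,2]$. The density at $x\ge1$ is then at most $C^N(1+x)^{2N}e^{-\beta Nx}$.

Put $f(x)=e^{\beta'Nx}\mathbf 1_{x>K}$. For large $K$, the conditional mean of $f(x_i)$ is at most $e^{-N}$. Hence

$$\mathbb E\,e^{\beta'N\,\mathrm{Tr}A}\le\mathbb E\prod_i(1+f(x_i))\le(1+e^{-N})^N\le2,$$

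and $\mathbb P(A\ne0)\le Ne^{-N}$. ∎

### 3.2 Resolvent and reduction to the detached part

We use concentration on the unitary group [14]. If $f$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then

$$\mathbb P(|f(U)-\mathbb Ef|>r)\le2e^{-c_0N^2r^2/\ell^2},\tag{4}$$

where $c_0>0$ is universal. We metrize weak convergence by

$$\mathrm{dist}(\rho,\rho')=\int_{\sqrt{2v}}^{\sqrt{2v}+1}|G_\rho(iy)-G_{\rho'}(iy)|\,dy .$$

By the resolvent identity, $T\mapsto L(T)$ is $1$-Lipschitz for $\|\cdot\|_2$. The same holds for $T\mapsto\mathsf s\boxplus L(T)$, which is the law of $S+T$ for an operator $S$ of law $\mathsf s$, free from the matrix algebra. Also $\mathrm{dist}(L(T),L(rT))\le|r-1|$ for $r>0$.

The next lemma is proved in Appendix A.

**Lemma 2.** *Let $D$ be a deterministic Hermitian matrix with $\|D\|\le K$.*

*(a) Put $m=\mathrm{tr}D$ and $u=\mathrm{tr}(D-m)^2$. For every deterministic Hermitian $T$,*

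$$\mathbb E\,\mathrm{dist}\big(L((UDU^*)^\Gamma+T),\ \mathsf s\boxplus L(T)\big)\le|m-1|+|u-v|+C_K/d .$$

*(b) Suppose $D$ is traceless and supported on a subspace of dimension at least $N/2$. Let $U$ be Haar distributed on that subspace. Then $\mathbb E\,\mathrm{tr}\big((UDU^*)^\Gamma\big)^{2q}\le C_{K,q}$ for every integer $q\ge1$.*

The detached part $A$ depends on $U$, so we need concentration that is uniform in $A$. On $\mathcal G_\delta$, it belongs to

$$\mathcal A_\delta=\{B\ge0:\ \mathrm{rank}\,B\le\delta N,\ \mathrm{tr}B\le2\delta\}.$$

**Lemma 3.** *Let $f$ be a real function of two Hermitian matrices, $2$-Lipschitz in each for $\|\cdot\|_2$. Let $\|D\|\le K$ and $\epsilon>0$. If $\delta$ is small enough in terms of $K$ and $\epsilon$, then*

$$\mathbb P\Big(\sup_{B\in\mathcal A_\delta}\big|f(UDU^*,B)-\mathbb Ef(UDU^*,B)\big|>\epsilon\Big)\le e^{-c(K,\epsilon)N^2}.$$

*Proof.* Let $k=\lfloor\delta N\rfloor$. Write $B=V\mathrm{diag}(a_1,\dots,a_k)V^*$, where $V$ is an isometry with columns $v_i$. Record the integers $n_i=\lfloor a_i\rfloor+1$. For each $i$, also record the cell containing $v_i$ in a partition of the unit sphere into at most $(5n_i)^{2N}$ sets of diameter at most $1/n_i$.

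We have $\sum n_i\le3\delta N$ and $5n_i\le5^{n_i}$. The number of possible records is thus at most $2^{3\delta N}5^{6\delta N^2}\le e^{12\delta N^2}$. If $B$ and $B'$ have the same record, write

$$B-B'=(V-V')aV^*+V'a(V-V')^*+V'(a-a')V'^*.$$

Each term has $\|\cdot\|_2\le\sqrt{k/N}$, so $\|B-B'\|_2\le3\sqrt\delta$.

Apply (4), with $r=\epsilon/2$ and $\ell=4K$, to one matrix for each record. For small $\delta$, the union bound is at most $e^{-cN^2}$. The approximation error is at most $12\sqrt\delta\le\epsilon/2$. ∎

**Proposition 4.** *For every $\epsilon>0$,*

$$\boxed{\ \mathbb P\big(\mathrm{dist}(L_N,\ \mathsf s\boxplus L(A^\Gamma))>\epsilon\big)\le e^{-cN^2}.\ }$$

*Proof.* Take $\delta$ small, and condition on eigenvalues for which $\mathcal G_\delta$ holds. Apply Lemma 3, with $\epsilon/2$, to

$$f(H,B)=\mathrm{dist}\big(L(H^\Gamma+B^\Gamma),\ \mathsf s\boxplus L(B^\Gamma)\big).$$

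By Lemma 2(a), its mean is at most $2\delta+C/d$ for every $B$. Dividing $X$ by $\mathrm{tr}X$ adds an error $O(\delta)$. Lemma 1(a) controls $\mathcal G_\delta^c$. ∎

### 3.3 Prescribing the detached part

**Proposition 5.** *Let $A_0=A_0(d)\ge0$ be deterministic, of rank at most $k=k(d)\ge1$. Suppose that $\mathrm{Tr}A_0+k\ln N=o(N)$, that $\|A_0^\Gamma\|$ is bounded, and that $L(A_0^\Gamma)\to\nu$. Then, for all $1\le p<\infty$ and $\epsilon>0$,*

$$\mathbb P\big(W_p(L_N,\mathsf s\boxplus\nu)<\epsilon\big)\ge\exp\big(-\beta N\,\mathrm{Tr}A_0-CNk\ln N\big).$$

*Proof.* Write $A_0=V_0\,\mathrm{diag}(a_1,\dots,a_k)V_0^*$. Let $V$ consist of the first $k$ columns of $U$, and let $m$ be the average of $x_{k+1},\dots,x_N$. Consider the event $\mathcal B$ on which:

1. $x_l\le K$ for all $l>k$;
2. $x_i\in[a_i+m,\ a_i+m+N^{-1}]$ for all $i\le k$;
3. $V$ is within $N^{-2}$ of $V_0$ in the unnormalized Hilbert–Schmidt norm.

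Condition 1 has probability at least $1/2$. Given $(x_l)_{l>k}$, the probability of condition 2 is a ratio of two $k$-fold integrals. The denominator is at most $C^{Nk}$, since $h(x,y)\le(1+x)^2(1+y)^2$. In the numerator there are at most $Nk$ factors $h$, and each $\ln h$ has average at least $-C\ln N$ over the box. By Jensen's inequality, the ratio is at least $\exp(-\beta N\,\mathrm{Tr}A_0-CNk\ln N)$.

Condition 3 is independent of the first two. By a covering argument and invariance, it has probability at least $(CN^3)^{-2Nk}$. So $\mathbb P(\mathcal B)$ satisfies the claimed bound, and in particular $\mathbb P(\mathcal B)=e^{-o(N^2)}$.

Now condition on $\mathcal B$. Then $\|A-A_0\|_2\le C\sqrt{k/N}\to0$. By Lemma 1 and Proposition 4, $\mathrm{tr}X\to1$ and $L_N\to\mathsf s\boxplus\nu$ weakly, in conditional probability.

To control moments, write

$$X=m+H'+A_0+\Delta,\qquad H'=\sum_{l>k}(x_l-m)u_lu_l^*,$$

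where the $u_l$ are the columns of $U$. The unnormalized Hilbert–Schmidt norm of $\Delta$ is at most $3$, so $\|\Delta^\Gamma\|\le3$. Given $V$ and the eigenvalues, Lemma 2(b) applies to $H'$. Hence each $\mathrm{tr}(X^\Gamma)^{2q}$ has bounded conditional mean. Taking $2q>p$ upgrades weak convergence to $W_p$ convergence. ∎

## 4 Regime III

### 4.1 Symmetry of the detached spectrum

**Lemma 6.** *Let $B\ge0$ on $\mathbb C^d\otimes\mathbb C^d$, and let $\theta>0$. There is an orthogonal projection $Q$ such that $T=QB^\Gamma Q$ satisfies*

$$\mathrm{tr}(1-Q)\le\frac{2\,\mathrm{Tr}B}{\theta d},\qquad\|T\|\le\theta,\qquad|\mathrm{tr}\,T^j|\le\frac{\theta^j}d\quad\text{for all odd }j.$$

*Proof.* Let $P_1,P_2$ be the spectral projections on $[0,\theta]$ of the two marginals of $B$. Each has corank at most $\mathrm{Tr}B/\theta$. Put

$$B'=(P_1\otimes P_2)B(P_1\otimes P_2),\qquad Q=P_1\otimes P_2^T.$$

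Then $T=B'^\Gamma$, and both marginals of $B'$ are at most $\theta$.

Identify a vector $\psi=\sum c_{ab}|ab\rangle$ with the matrix $c$. Direct computation gives

$$|\psi\rangle\langle\psi|^\Gamma=(c\otimes c^*)F.\tag{5}$$

Decomposing $B'$ into rank-one terms yields

$$T=\sum_i(c_i\otimes c_i^*)F,\qquad\sum_ic_ic_i^*\le\theta,\qquad\sum_ic_i^*c_i\le\theta .$$

The operator Cauchy–Schwarz inequality gives $\|T\|\le\theta$. For odd $j$, we use $\mathrm{Tr}[(a\otimes b)F]=\mathrm{Tr}(ab)$ to get

$$\mathrm{Tr}\,T^j=\sum_{i_1,\dots,i_j}\mathrm{Tr}\big[(c_{i_1}c_{i_2}^*\cdots c_{i_j})(c_{i_1}^*c_{i_2}\cdots c_{i_j}^*)\big].$$

For each of the two products, the squared Hilbert–Schmidt norms sum to at most $\theta^jd$. Hence $|\mathrm{Tr}\,T^j|\le\theta^jd$. ∎

### 4.2 Proof of Theorem 1

**Properties of $J$.** By construction, $J$ is lower semicontinuous. Since

$$m_2(\nu_B)=\mathrm{Tr}B^2/r^2\le(\mathrm{Tr}B/r)^2,$$

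the lower bound in (3) holds. The level sets of $J$, and hence those of $I$, are therefore compact.

For $B=|\psi\rangle\langle\psi|$, formula (5) gives $\nu_B=\nu[\xi]$ and $\mathrm{Tr}B/r=\mathbb E\xi^2$, where $\xi$ is a uniformly chosen singular value of $c$. Approximating a general $\xi$ gives $J(\nu[\xi])\le\mathbb E\xi^2$. This matches the lower bound in (3).

For the upper bound in (3), take $f_1,\dots,f_r\ge0$ and

$$B=\sum_{a,b}\min(f_a,f_b)\,|aa\rangle\langle bb|\ \ge0 .$$

The singular values of $B^\Gamma$ are the numbers $\min(f_a,f_b)$, and $\mathrm{Tr}B=\sum f_a$. It remains to let the empirical law of the $f_a$ approach, in $W_1$, the law with tail function $x\mapsto\nu(|h|>x)^{1/2}$.

**Upper bound.** Consider matrices $B=B(d)\ge0$ with $\mathrm{Tr}B\le td$. The measures $L(B^\Gamma)$ have second moment at most $t^2$, so they are tight. Let $\nu$ be a limit point.

Apply Lemma 6 with $\theta$ fixed. Every limit point of $L(T)$ has bounded support and vanishing odd moments, so it is symmetric. Moreover $T-B^\Gamma$ has rank at most $4tN/\theta$. Letting $\theta\to\infty$ shows that $\nu$ is symmetric. So $\nu$ is also a limit point of $\nu_B$, and $J(\nu)\le t$. We have shown that

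$$\sup_{B\ge0,\ \mathrm{Tr}B\le td}\mathrm{dist}\big(\mathsf s\boxplus L(B^\Gamma),\ \{I\le\beta t\}\big)\longrightarrow0 .$$

Let $\mathcal F$ be closed, with $0\le\beta t<\inf_{\mathcal F}I$. It lies at positive distance from the compact set $\{I\le\beta t\}$. By Proposition 4 and Lemma 1(b),

$$\mathbb P(L_N\in\mathcal F)\le e^{-cN^2}+\mathbb P(\mathrm{Tr}A>td)\le e^{-cN^2}+2e^{-\beta'tN^{3/2}}.$$

Now let $\beta'\uparrow\beta$ and $\beta t\uparrow\inf_{\mathcal F}I$.

**Lower bound.** Fix $B\ge0$ on $\mathbb C^r\otimes\mathbb C^r$, and let $\Omega=\sum_{i\le\lfloor d/r\rfloor}|ii\rangle$. Take $A_0=B\otimes|\Omega\rangle\langle\Omega|$. Here and below, a tensor product of bipartite matrices is regarded as bipartite, and is extended by zero to $\mathbb C^d\otimes\mathbb C^d$.

Then $A_0^\Gamma=B^\Gamma\otimes F$ is bounded, and its spectral measure tends to $\nu_B$. Also $\mathrm{rank}\,A_0\le r^2$ and $\mathrm{Tr}A_0\le d\,\mathrm{Tr}B/r$. By Proposition 5, each neighbourhood of $\mathsf s\boxplus\nu_B$ has probability at least

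$$\exp\big(-(\beta\,\mathrm{Tr}B/r+o(1))N^{3/2}\big).$$

The lower bound follows from the definition of $J$.

**The $W_1$ topology.** We have $\|X^\Gamma\|_2=\|X\|_2\le K+\mathrm{Tr}A/d$. Sets of measures with a given bound on the second moment are $W_1$-compact. So Lemma 1 gives exponential tightness in $W_1$, and the principle extends to this topology [11, Corollary 4.2.6]. ∎

### 4.3 Distribution of the negativity: proof of Theorem 2

Let $S$ have law $\mathsf s$ and be free from the matrices below, in an algebra with tracial state $\tau$. Then

$$\mathfrak n(\nu_B)=\tau\Big[\big(S+B^\Gamma\otimes\mathrm{diag}(1,-1)\big)_-\Big]$$

is convex in $B$. Its maximum on $\{B\ge0,\ \mathrm{Tr}B\le tr\}$ is attained at a matrix of rank at most one. By (5), this maximum is at most $M(t)$.

For each $\xi$ with $\mathbb E\xi^2\le1$, the function $t\mapsto\mathfrak n(\nu[\sqrt t\,\xi])$ is convex and $1$-Lipschitz. The same is therefore true of $M$. Passing to limits gives

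$$M(t)=\max\{\mathfrak n(\nu):J(\nu)\le t\}.\tag{6}$$

Appendix B shows that $M(t)=\bar x+(\chi+o(1))t^2$ as $t\to0$, with $\chi>0$, and proves the assertions about $\chi$. By convexity, $M$ is strictly increasing and unbounded.

The negativity is a $W_1$-continuous function of $L_N$. By (6), the infimum of $I$ is $\beta M^{-1}(x)$ both where the negativity is at least $x$ and where it exceeds $x$. Theorem 1 then gives the limit.

Finally, $2\mathfrak n(\nu)+1=\int|x|\,d(\mathsf s\boxplus\nu)$ for symmetric $\nu$. This is at most $\sqrt{\bar s+m_2(\nu)}$. For $T=t\,\mathrm{diag}(1,-1)$, we have $\tau|S+T|\ge\tau[(S+T)\,\mathrm{sgn}\,T]=t$. Thus

$$t\le2M(t)+1\le\sqrt{\bar s+t^2},$$

which gives the behaviour at infinity. ∎

## 5 Regime II

### 5.1 Cost of an odd moment: proof of Theorem 3(a)

It suffices to take $p=j$. For $0<\kappa<\frac12$, consider the following conditions:

1. $\mathrm{Tr}A\le\kappa\,d^{1+1/j}$;
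2. $|\mathrm{tr}X-1|\le\kappa$ and $\mathrm{dist}(L_N,\mathsf s\boxplus L(A^\Gamma))\le\kappa$;
3. $H^\Gamma=Y+\Delta$, for Hermitian matrices with $\|Y\|_{j+1}\le C_0$ and $\|\Delta\|_2^2\le d^{-1+1/j}$.

Each fails with probability at most $\exp(-cN^{3/2+1/(2j)})$. For the first two, use Lemma 1 and Proposition 4.

For the third, condition on the eigenvalues, and consider the $\|\cdot\|_2$-distance from $H^\Gamma$ to the ball $\{\|Y\|_{j+1}\le C_0\}$. It is a $2K$-Lipschitz function of $U$. By Lemma 2(b), it vanishes with probability at least $\frac12$ when $C_0=C_0(K,j)$ is large. So (4) shows that its mean is $O(1/N)$, and bounds the failure probability by $\exp(-cN^2d^{-1+1/j})$.

It remains to show that, for some $\kappa$ and all large $d$, conditions 1–3 exclude $W_j(L_N,\mathsf s\boxplus\nu)<\kappa$. Suppose not. Then there is a sequence of matrices satisfying all four conditions, with $\kappa\to0$ and $d\to\infty$.

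Along this sequence, $L(A^\Gamma)\to\nu$, by condition 2 and the homeomorphism property of Section 2.1. Apply Lemma 6 to $A$ with $\theta=\sqrt\kappa\,d^{1/j}$. Then $\mathrm{tr}(1-Q)\le2\sqrt\kappa$, and $T=QA^\Gamma Q$ satisfies

$$L(T)\to\nu,\qquad\|T\|\le\theta,\qquad|\mathrm{tr}\,T^j|\le\kappa^{j/2}\to0.\tag{7}$$

We claim that $|x|^j$ is uniformly integrable under $L(T)$. Let $f_B(x)$ be the fraction of singular values of $B$ that exceed $x$. Since $T=Q(X^\Gamma-Y-\Delta)Q$, Weyl's inequalities give

$$f_T(3x)\le f_{X^\Gamma}(x)+f_Y(x)+f_\Delta(x).$$

The left side vanishes for $x>\theta$. By Markov's inequality and $j\ge3$,

$$\int_R^\infty x^{j-1}f_T(3x)\,dx\le\int_R^\infty x^{j-1}f_{X^\Gamma}(x)\,dx+\frac{C_0^{\,j+1}}R+\theta^{j-2}\|\Delta\|_2^2 .$$

The first term on the right tends to zero uniformly as $R\to\infty$, because $L(X^\Gamma)$ converges in $W_j$. The last term is at most $d^{-1/j}$. This proves the claim.

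Hence $\mathrm{tr}\,T^j\to m_j(\nu)\ne0$, contradicting (7). ∎

### 5.2 Partial flips: proof of Theorem 3(b)

Consider $m$ copies of $\mathbb C^b\otimes\mathbb C^b$, with flips $F_1,\dots,F_m$. These commute. Their joint spectral law is that of independent signs with mean $1/b$, so the signs become fair as $b\to\infty$.

For $S\subset\{1,\dots,m\}$, put $\widehat F_S=\prod_{i\notin S}F_i$. Its partial transpose is a tensor product of identities and matrices $|\Omega\rangle\langle\Omega|$. Hence

$$\widehat F_S^{\,\Gamma}\ge0,\qquad\mathrm{Tr}\,\widehat F_S^{\,\Gamma}=b^{m+|S|},\qquad\mathrm{rank}\,\widehat F_S^{\,\Gamma}=b^{2|S|}.\tag{8}$$

Take $m=j$, $b=\lfloor d^{1/j}\rfloor$, and

$$A_0=\sum_{i=1}^j\widehat F_{\{i\}}^{\,\Gamma}.$$

Since $j$ is odd, the homomorphism $(\varepsilon_i)_i\mapsto(\prod_{l\ne i}\varepsilon_l)_i$ maps $\{\pm1\}^j$ onto the subgroup with product $1$. Therefore $L(A_0^\Gamma)\to\nu_j$, and $\|A_0^\Gamma\|\le j$. By (8),

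$$\mathrm{Tr}A_0\le j\,d^{1+1/j},\qquad\mathrm{rank}\,A_0\le j\,d^{2/j}.$$

Proposition 5 bounds the probability from below by $\exp\big(-(j\beta+o(1))N^{3/2+1/(2j)}\big)$. Part (a) supplies the other bound. ∎

### 5.3 Arbitrary deformations: proof of Theorem 4

We use two devices.

The first is that parity agrees with a low-degree polynomial on most of the cube. This idea comes from the work of Aspnes, Beigel, Furst and Rudich [1]. Let $\ell=\lfloor m^{2/3}\rfloor$. The product of $m$ signs is a function of their sum. Interpolate this function at the possible values of the sum in $[-\ell,\ell]$, of which there are at most $\ell+1$. Multiplying the interpolating polynomial by $\prod_i\varepsilon_i$ gives real coefficients $c_S$ such that

$$\sum_{|S|\le\ell}c_S\prod_{i\notin S}\varepsilon_i=1\qquad\text{whenever }\Big|\sum_i\varepsilon_i\Big|\le\ell .\tag{9}$$

For fair signs, this condition fails with probability at most $m/\ell^2$.

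The second device restores positivity. On $m$ copies of $\mathbb C^2\otimes\mathbb C^2$, let $E=(1+F)^{\otimes m}$. Its rank is a fraction $(3/4)^m$ of the dimension, whereas

$$E^\Gamma=(1+|\Omega\rangle\langle\Omega|)^{\otimes m}\ge1.$$

We may take $\mathcal O$ open. Choose a real diagonal matrix $D$ on some $\mathbb C^r\otimes\mathbb C^r$ with $\mathsf s\boxplus L(D)\in\mathcal O$. Fix a large $m$, and let $b$ be the largest integer with $r2^mb^m\le d$. Put

$$A_0=\sum_{|S|\le\ell}\Big(c_S\,D\otimes1+|c_S|\,\|D\|\,1\otimes E^\Gamma\Big)\otimes\widehat F_S^{\,\Gamma}.$$

Every summand is positive semidefinite. The partial transpose is

$$A_0^\Gamma=D\otimes1\otimes\sum_Sc_S\widehat F_S\ +\ \|D\|\,1\otimes E\otimes\sum_S|c_S|\widehat F_S .$$

This is bounded independently of $d$, and all the matrices involved commute. By (9), its spectral measure converges to a law $\nu'$ within total variation distance $m/\ell^2+(3/4)^m$ of $L(D)$. So $\mathsf s\boxplus\nu'\in\mathcal O$ for all large $m$.

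By (8), $\mathrm{Tr}A_0\le C_md^{1+\ell/m}$ and $\mathrm{rank}\,A_0\le C_md^{2\ell/m}$. Proposition 5 gives

$$\mathbb P(L_N\in\mathcal O)\ge\exp\big(-C_mN^{3/2+\ell/(2m)}\big).$$

Since $\ell/m\to0$ as $m\to\infty$, the theorem follows. ∎

## 6 Regime I

We prove Theorem 5.

**(a)** The set of measures $\mathsf s\boxplus\nu$ is closed, so $\rho$ lies at positive distance from it. Apply Proposition 4.

**(b), upper bound.** Condition on eigenvalues for which $\mathcal G_\delta$ holds, and write $\mathbb E_U$ for the remaining expectation. For deterministic Hermitian $T$, put

$$f(T)=\mathbb E_U\,\mathrm{tr}(H^\Gamma+T)_- .$$

This function is convex. It is also invariant under conjugation by product unitaries $u_1\otimes u_2$, because the law of $H^\Gamma$ is. Averaging $T$ over these conjugations gives the scalar $\mathrm{tr}\,T$. By Jensen's inequality, every $B\in\mathcal A_\delta$ satisfies

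$$f(B^\Gamma)\ge f(\mathrm{tr}B)\ge f(0)-2\delta .$$

Fix $\epsilon>0$. The functional $\rho\mapsto\int x_-\,d\rho$ is weakly lower semicontinuous. So Lemma 2(a), with $T=0$, gives $f(0)\ge\bar x-\epsilon$ for small $\delta$ and large $d$.

Now apply Lemma 3 to $(H,B)\mapsto\mathrm{tr}(H^\Gamma+B^\Gamma)_-$. Outside an event of probability $e^{-cN^2}$,

$$\mathcal N=\frac{\mathrm{tr}(X^\Gamma)_-}{\mathrm{tr}X}\ge\frac{\bar x-2\epsilon-2\delta}{1+\delta}.$$

For small $\epsilon$ and $\delta$, this exceeds $x$.

**(b), lower bound.** For $n=0$, the PPT probability is at least $e^{-CN^2}$ [3, Theorem 4]. As in [19], we transfer this by comparing densities. Since $\ln(x+y)\le(x+y)/2$, we have $w_n\ge w_0$. Also $Z_0/Z_n\ge e^{-CN^2}$ by Lemma 1(a).

**(c)** The set $\{\rho:\rho((-\infty,0))\le\epsilon\}$ is closed. It does not contain $\mathsf s$, which by (3) is the only zero of $I$. So Theorem 1 bounds its probability by $e^{-cN^{3/2}}$. For large $R$, the same set contains a neighbourhood of $\mathsf s\boxplus\delta_R$, and Theorem 4 gives the lower bound. ∎

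## Appendix A. Partial transpose of the bulk

We prove Lemma 2. Let $H=UDU^*$, where $D$ is traceless and $U$ is Haar distributed on a subspace of dimension $N'$ supporting $D$. Put $Y=H^\Gamma$.

Let $(e_\alpha)$ be a basis of the Hermitian matrices on that subspace, with $\mathrm{Tr}(e_\alpha e_{\alpha'})=\delta_{\alpha\alpha'}$. Let $\partial_\alpha$ be the derivative along the conjugation generated by $e_\alpha$. Then $\partial_\alpha H=i[e_\alpha,H]$ and $\sum_\alpha\partial_\alpha^2H=-2N'H$. For a smooth matrix-valued function $P$ of $U$, integration by parts gives

$$\mathbb E\,\mathrm{tr}(YP)=\frac1{2N'}\sum_\alpha\mathbb E\,\mathrm{tr}(\partial_\alpha Y\,\partial_\alpha P).\tag{10}$$

**Proof of (b).** The map $e\mapsto(i[e,H])^\Gamma$ has norm at most $2K$ for the Hilbert–Schmidt norm. Hence $\sum_\alpha|\langle w,\partial_\alpha Y\,w'\rangle|^2\le4K^2$ for all unit vectors $w,w'$. In an eigenbasis of $Y$, this gives

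$$\Big|\sum_\alpha\mathrm{tr}(\partial_\alpha Y\,Y^l\,\partial_\alpha Y\,Y^{l'})\Big|\le4K^2N\,\mathrm{tr}|Y|^l\,\mathrm{tr}|Y|^{l'}\le4K^2N\,\mathrm{tr}|Y|^{l+l'}.$$

Taking $P=Y^{2q-1}$ in (10), we obtain $\mathbb E\,\mathrm{tr}Y^{2q}\le4K^2(2q-1)\,\mathbb E\,\mathrm{tr}Y^{2q-2}$. Induction on $q$ finishes the proof.

**Proof of (a).** Take $N'=N$ and $H=U(D-m)U^*$. For a bipartite matrix $a$, let

$$[a]=\sup\big\{|\mathrm{tr}\,a(x\otimes y)|:\ \|x\|_2=\|y\|_2=1\big\}$$

be its largest operator Schmidt coefficient. It is at most twice the maximum over a net of $9^{4N}$ pairs $(x,y)$. For $a=H$ or $a=H^2-u$, each pairing is centred and $C_K$-Lipschitz in $U$. So (4) yields

$$\mathbb E\,[H]+\mathbb E\,[H^2-u]\le C_K\sqrt N/N=C_K/d .$$

For matrices $P,Q$, define

$$\Lambda(a,b)=\frac1N\sum_\alpha\mathrm{tr}\big(e_\alpha^\Gamma\,P\,(ae_\alpha b)^\Gamma\,Q\big).$$

The $e_\alpha^\Gamma$ form another orthonormal basis, so $\sum_\alpha e_\alpha^\Gamma Be_\alpha^\Gamma=\mathrm{Tr}B$ for every $B$. It follows that

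$$\Lambda(a_1\otimes a_2,\ b_1\otimes b_2)=\mathrm{tr}\big(P(a_1\otimes b_2^T)\big)\ \mathrm{tr}\big((b_1\otimes a_2^T)Q\big).$$

In particular $\Lambda(1,1)=\mathrm{tr}P\,\mathrm{tr}Q$. Insert the Schmidt decompositions of $a$ and $b$, and apply the Cauchy–Schwarz and Bessel inequalities. This gives

$$|\Lambda(a,b)|\le[a]\,[b]\,\|P\|_2\|Q\|_2 .$$

Since $\sum_\alpha\partial_\alpha H\otimes\partial_\alpha H=\sum_\alpha e_\alpha\otimes[H,[H,e_\alpha]]$, we conclude that

$$\begin{aligned}\frac1{2N}\sum_\alpha\mathrm{tr}(\partial_\alpha Y\,P\,\partial_\alpha Y\,Q)&=\tfrac12\Lambda(H^2,1)+\tfrac12\Lambda(1,H^2)-\Lambda(H,H)\\&=u\,\mathrm{tr}P\,\mathrm{tr}Q+O\big(([H^2-u]+[H]^2)\|P\|_2\|Q\|_2\big).\end{aligned}$$

Let $z=iy$ with $y\ge\sqrt{2v}$. Put

$$R=(z-m-Y-T)^{-1},\qquad g=\mathbb E\,\mathrm{tr}R,\qquad B=(z-m-ug-T)^{-1}.$$

Both resolvents have norm at most $1/y$. The resolvent identity gives

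$$g-\mathrm{tr}B=\mathbb E\,\mathrm{tr}(YBR)-ug\,\mathbb E\,\mathrm{tr}(BR).$$

Use (10), the identity $\partial_\alpha R=R\,\partial_\alpha Y\,R$, and the preceding estimate with $P=BR$ and $Q=R$. The first term becomes $u\,\mathbb E[\mathrm{tr}(BR)\,\mathrm{tr}R]+O_K(1/d)$. By (4), $\mathrm{tr}R$ has standard deviation $O_K(1/N)$. Therefore, uniformly in $T$,

$$g=G_{L(T)}(z-m-ug)+O_K(1/d).$$

Compare this with equation (2) for $g_0=G_{\mathsf s\boxplus L(T)}(z)$:

$$|g-g_0|\le y^{-2}\big(|m-1|+|u-v|+v|g-g_0|\big)+C_K/d .$$

Since $y^2\ge2v\ge2$, we get $|g-g_0|\le|m-1|+|u-v|+C_K/d$. Adding the fluctuation of $\mathrm{tr}R$ and integrating in $y$ proves (a). ∎

## Appendix B. Expansion near the typical negativity

Let $\nu$ be symmetric, with small second moment $m_2$. Let $\mathsf s_0$ be the centred semicircle law of variance $v$. Write $g=G_{\mathsf s_0}$ and $g_\nu=G_{\mathsf s_0\boxplus\nu}$. By symmetry, $2\mathfrak n(\nu)+1=\int|x-1|\,d(\mathsf s_0\boxplus\nu)$. The identity $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+y^2}\,dy$ then gives

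$$\mathfrak n(\nu)-\bar x=\frac1\pi\int_0^\infty y\,\mathrm{Im}\,(g_\nu-g)(1+iy)\,dy .$$

The point $\omega=z-vg_\nu(z)$ is the unique solution of $\omega+vG_\nu(\omega)=z$ in the upper half-plane. By symmetry,

$$G_\nu(\omega)-\frac1\omega=\int\frac{h^2\,d\nu(h)}{\omega(\omega^2-h^2)},$$

and this has modulus at most $m_2/(\mathrm{Im}\,\omega)^3$.

On the line $z=1+iy$, the unperturbed solution $\omega_0=1/g$ satisfies $\mathrm{Im}\,\omega_0\ge c(1+y)$ and $|1-v/\omega_0^2|\ge c$. Both bounds hold because $1$ is interior to the support of $\mathsf s_0$. The implicit function theorem therefore applies uniformly in $y>0$, and gives

$$g_\nu-g=\frac12\,\partial_z\int\ln(1-h^2g^2)\,d\nu(h)+O\big(m_2^2(1+y)^{-6}\big).$$

After integration by parts,

$$\mathfrak n(\nu)=\bar x+\int\psi\,d\nu+O(m_2^2),\qquad\psi(h)=\frac1{2\pi}\int_0^\infty\ln\big|1-h^2g(1+iy)^2\big|\,dy .$$

Define

$$\chi=\sup_{h>0}\ \psi(h)/h^2 .\tag{11}$$

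Then $M(t)\le\bar x+\chi t^2+O(t^4)$. Conversely, fix $h>0$, and take $\xi=\sqrt h$ with probability $t/h$ and $\xi=0$ otherwise. This gives $M(t)\ge\bar x+t^2\psi(h)/h^2+O(t^4)$. Hence $M(t)=\bar x+(\chi+o(1))t^2$.

It remains to evaluate the supremum. Put $k=h/\sqrt v$. Differentiating $\psi$ and changing variables through $z=1/g+vg$, we find

$$\psi'(h)=\frac k\pi\,\mathrm{Im}\int_0^{e^{i\phi}}\frac{1-\zeta^2}{1-k^2\zeta^2}\,d\zeta=\frac{\sin\phi}{\pi k}\,(1-\vartheta\cot\vartheta),$$

where $\vartheta\in(0,\pi)$ is defined by $\cot\vartheta=(1-k^2)/(2k\sin\phi)$. Expansion at $k=0$ gives

$$\psi'(h)=\frac{4\sin^3\phi}{3\pi}\Big(k+\frac25(6\cos^2\phi-1)k^3+O(k^5)\Big).$$

Thus $\psi(h)/h^2\to\chi_0:=2\sin^3\phi/(3\pi\sqrt v)$ as $h\to0$. If $n<1$, then $\cos^2\phi>1/6$, so $\chi>\chi_0$.

Suppose now that $n\ge1$, so that $\sin^2\phi\ge5/6$. Put $q=k\sin\phi$. To prove $\chi=\chi_0$, it suffices to show that

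$$1-\vartheta\cot\vartheta\le\tfrac43q^2.\tag{12}$$

The left side increases with $\vartheta$, and $\cot\vartheta\ge(5-6q^2)/(10q)$. We may therefore assume $\cot\vartheta=(5-6q^2)/(10q)$. Define

$$f(q)=\vartheta-\frac{10q(3-4q^2)}{3(5-6q^2)}.$$

Then (12) is equivalent to $f(q)\cot\vartheta\ge0$, and

$$f'(q)=\frac{160\,q^6(25-18q^2)}{(25+40q^2+36q^4)(5-6q^2)^2}.$$

For $q^2<5/6$, we have $\cot\vartheta>0$, and $f$ increases from $f(0)=0$. For $q^2>5/6$, we have $\cot\vartheta<0$, and $f$ is maximal at $q^2=25/18$. There,

$$f<\frac{3\pi}4-\frac{115}{27\sqrt2}<0.$$

The point $q^2=5/6$ follows by continuity of (12). This completes the proof of Theorem 2. ∎
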